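\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Mn}{\ensuremath{\mathrm{M}^{\natural}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\IP}{\mathcal{I}(\mathcal{P})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Every Submodular Function on a Finite Distributive Lattice is\\
the Lowest Part of an \Mn-Concave Set Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fujii and Kijima proved that the ideals of any finite poset form the minimizer set of an \Mn-concave set function. In other words, the zero function on the ideals has an \Mn-concave extension that is larger on all other sets. We determine all functions on the ideals that have such an extension. The local exchange inequalities on the squares and cubes of the lattice are necessary and sufficient, and an extension is given by an explicit formula. If the ground set may be enlarged, submodularity alone suffices: every submodular function on a finite distributive lattice is isomorphic to the restriction of an \Mn-concave set function to one of its sublevel sets. The enlargement cannot be polynomial, since some submodular function on $n$ elements needs $\Omega(2^n/n^2)$ elements. We also characterize the minimizer sets of \Mn-concave functions on integer boxes, and reduce log-supermodular sampling to log-\Mn-convex sampling.

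\bigskip\noindent
{\bf Keywords:} \Mn-concave, gross substitutes, submodular, distributive lattice, extension theorem
\end{abstract}

\section{Introduction}
\subsection{The minimizers of an \Mn-concave function can form any distributive lattice}
Let $\cP=(N,\preccurlyeq)$ be a finite poset. An {\em ideal} of $\cP$ is a downward closed subset of $N$, and $\IP$ denotes the family of ideals. By Birkhoff's theorem~\cite{Birkhoff37}, the families $\IP$ are, up to isomorphism, exactly the finite distributive lattices. A function $g\colon\IP\to\R$ is {\em submodular} if $g(I)+g(J)\ge g(I\cup J)+g(I\cap J)$ for all ideals $I$ and $J$.

We write $X+i$ for $X\cup\{i\}$ and $X-i$ for $X\setminus\{i\}$. A function $f\colon2^N\to\R$ is {\em \Mn-concave}~\cite{MS99,MurotaB} if all $X,Y\subseteq N$ and $i\in X\setminus Y$ satisfy
\begin{align}
f(X)+f(Y)&\le f(X-i)+f(Y+i),\quad\text{or}\label{eq:exc1}\\
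f(X)+f(Y)&\le f(X-i+j)+f(Y+i-j)\quad\text{for some $j\in Y\setminus X$.}\label{eq:exc2}
\end{align}
These functions are the gross substitutes valuations of economics~\cite{KC82,FY03}. They include matroid rank functions~\cite{Shioura12}. The class is closed under nonnegative scaling, under direct sums, and under adding an {\em affine} function $X\mapsto\alpha_0+\sum_{i\in X}\alpha_i$.

Every \Mn-concave set function is submodular~\cite[Theorem~6.19]{MurotaB}. The converse is false, and monotone submodular functions cannot even be approximated within a constant factor by gross substitutes valuations~\cite{DFFP21}. Fujii and Kijima showed that the two classes nevertheless have the same lattices of minimizers.

\begin{theorem}[Fujii and Kijima~\cite{FK19}]\label{thm:FK}
For every finite poset $\cP=(N,\preccurlyeq)$, some \Mn-concave function on $2^N$ is zero on $\IP$ and positive on all other sets.
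\end{theorem}

\subsection{Adding a penalty does not prescribe the values on the lattice}
Theorem~\ref{thm:FK} controls a single value of the function, its minimum. We ask how much more can be prescribed. Given $g\colon\IP\to\R$, is there an \Mn-concave function that equals $g$ on the ideals and exceeds $\max g$ elsewhere? Theorem~\ref{thm:FK} is the case $g=0$.

For submodular functions the corresponding task is easy. One takes any submodular extension of $g$ and adds a large multiple of a submodular penalty, such as the function of Theorem~\ref{thm:FK}. For \Mn-concave functions this fails, whichever penalty is used, even if an \Mn-concave extension is already at hand.

\begin{proposition}\label{prop:naive}
There are a poset $\cP$ and a matroid rank function $F$ on the same ground set such that $F+p$ is not \Mn-concave for any submodular $p$ that is zero on $\IP$ and positive elsewhere.
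\end{proposition}
\begin{proof}
Take $N=\{1,2,3\}$ with the single relation $1\prec2$, and $F(X)=\min\{1,|X\cap\{1,3\}|\}$. Submodularity of $p$ at $\{1,2\}$ and $\{2,3\}$ gives $p(\{2,3\})\ge p(\{2\})>0$. Let $f=F+p$, $X=\{2,3\}$, $Y=\{1\}$ and $i=2$. Then $f(X)+f(Y)=2+p(\{2,3\})$, whereas the right-hand sides of \eqref{eq:exc1} and \eqref{eq:exc2} are $2$ and $1+p(\{2\})$.
\end{proof}

Apart from Theorem~\ref{thm:FK}, the closest results we know concern matroids. Berggren, Martin and Samper~\cite[Corollary~4.13]{BMS23} proved that a submodular function on $\IP$ with $g(\emptyset)=0$ and all increments in $\{0,1\}$ extends to a matroid rank function on $N$. A classical construction of Helgason~\cite{Helgason74} (see also~\cite{McDiarmid75,Lovasz77}) obtains any integer polymatroid from a matroid by grouping elements into blocks. Both results rely on integrality, and neither lifts the remaining sets above the lattice.

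This paper settles the question for arbitrary real-valued $g$. Theorem~\ref{thm:main} gives a necessary and sufficient condition on the original ground set $N$. Theorem~\ref{thm:universal} shows that on a larger ground set every submodular $g$ occurs. Theorem~\ref{thm:lower} shows that this ground set must in general be exponentially large. Along the way we extend Theorem~\ref{thm:FK} to integer boxes (Corollary~\ref{cor:box}), and in Section~\ref{sec:sampling} we strengthen the sampling reduction of~\cite{FK19}.

\section{\Mn-concave functions with prescribed values on $\IP$}
Call $g\colon\IP\to\R$ {\em locally \Mn-concave} if
\begin{align}
g(Z+i+j)+g(Z)&\le g(Z+i)+g(Z+j),\label{eq:L1}\\
g(Z+i+j)+g(Z+k)&\le\max\left\{\begin{array}{l}g(Z+j)+g(Z+i+k),\\ g(Z+j+k)+g(Z+i)\end{array}\right\}.\label{eq:L2}
\end{align}
Here $i,j,k$ are distinct elements outside $Z$. Inequality \eqref{eq:L1} is required whenever $Z$, $Z+i$, $Z+j$ are ideals, and \eqref{eq:L2} whenever $Z+k$ is an ideal as well. Our main result is the following.

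\begin{theorem}\label{thm:main}
For a finite poset $\cP=(N,\preccurlyeq)$ and a function $g\colon\IP\to\R$, the following are equivalent.
\begin{enumerate}
\item[(i)] $g$ is locally \Mn-concave.
\item[(ii)] $g$ is the restriction of an \Mn-concave function $2^N\to\R$.
\item[(iii)] For every $T\in\R$ there is an \Mn-concave function $f\colon2^N\to\R$ with
\begin{equation}\label{eq:goal}
f(X)\begin{cases}=g(X)&\text{if $X\in\IP$,}\\ >T&\text{otherwise.}\end{cases}
\end{equation}
\end{enumerate}
In (iii), $f$ can be taken integer-valued if $g$ is. Given bounds on $g$, a value of $f$ is computed from one minimum weight bipartite matching and one value of $g$.
\end{theorem}

The proof relies on the known case in which $\cP$ is an antichain.

\begin{proposition}[\cite{RGP02}; see {\cite[Theorem~3.3]{Murota16}}]\label{prop:local}
A function $2^N\to\R$ is \Mn-concave if and only if it satisfies \eqref{eq:L1} and \eqref{eq:L2} for all $Z\subseteq N$ and all choices of distinct elements outside $Z$.
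\end{proposition}

\subsection{Pushing a set down to an ideal}
Label the elements as $N=\{1,\dots,n\}$ so that $j\prec i$ implies $j<i$, and put $h(X)=\sum_{i\in X}i$. We use the bipartite graph of Fujii and Kijima. Its vertices are $u_1,\dots,u_n$ and $v_1,\dots,v_n$, and $u_i$ is adjacent to $v_j$ when $j\preccurlyeq i$. They use the weight of an optimal matching in this graph. We also use the set of vertices that the matching covers.

Write $A\sqsubseteq X$ if some matching covers exactly the vertices $u_i$ $(i\in X)$ and $v_a$ $(a\in A)$. In particular $X\sqsubseteq X$. Say that $A$ is {\em lowest for $X$} if it minimizes $h(A)$ subject to $A\sqsubseteq X$.

We recall the standard alternating path argument. Let matchings $M$ and $M'$ witness $A\sqsubseteq X$ and $B\sqsubseteq Y$. Direct the edges of $M\setminus M'$ from the $u$-side to the $v$-side, and those of $M'\setminus M$ the other way. They form vertex-disjoint directed paths and cycles. The paths start exactly at the vertices $u_i$ $(i\in X\setminus Y)$ and $v_b$ $(b\in B\setminus A)$. They end exactly at the vertices $u_j$ $(j\in Y\setminus X)$ and $v_a$ $(a\in A\setminus B)$. Swapping $M$ and $M'$ along one path gives two new matchings, which witness the following relations.
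\begin{equation}\label{eq:paths}
\begin{array}{c|ll}
u_i\to u_j& A\sqsubseteq X-i+j& B\sqsubseteq Y+i-j\\
u_i\to v_a& A-a\sqsubseteq X-i& B+a\sqsubseteq Y+i\\
v_b\to u_j& A+b\sqsubseteq X+j& B-b\sqsubseteq Y-j\\
v_b\to v_a& A-a+b\sqsubseteq X& B+a-b\sqsubseteq Y
\end{array}
\end{equation}
Swaps along different paths can be made simultaneously.

\begin{lemma}\label{lem:push}
\begin{enumerate}
\item[(a)] If $A$ is lowest for $X$ and $B$ is lowest for $Y$, there is no path of the type $v_b\to v_a$.
\item[(b)] Each $X\subseteq N$ has a unique lowest set, denoted by $\kappa(X)$.
\item[(c)] The set $\kappa(X)$ is an ideal, and $\kappa(X)=X$ if $X$ is an ideal.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The ends of such a path satisfy $a\ne b$. If $b<a$, then $h(A-a+b)<h(A)$. If $a<b$, then $h(B+a-b)<h(B)$. By the last row of \eqref{eq:paths}, either case contradicts minimality.

(b) Let $A$ and $B$ be lowest for $X$, and take $Y=X$. No path has an end on the $u$-side, so by (a) there are no paths at all. Hence $A=B$.

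(c) Let $A=\kappa(X)$, and suppose $b\prec a$ with $a\in A$ and $b\notin A$. By transitivity, the vertex matched to $v_a$ is adjacent to $v_b$. Thus $A-a+b\sqsubseteq X$, which contradicts minimality. If $X$ is an ideal, then $A\sqsubseteq X$ implies $A\subseteq X$ and $|A|=|X|$, so $A=X$.
\end{proof}

\subsection{The extension}
Choose numbers $\underline g$ and $\overline g$ with $\underline g\le g\le\overline g$ on $\IP$, and a number $K\ge2(\overline g-\underline g)$. Define
\begin{equation}\label{eq:f}
f(X)=g(\kappa(X))+K\bigl(h(X)-h(\kappa(X))\bigr)\qquad(X\subseteq N).
\end{equation}

\begin{lemma}\label{lem:ext}
The function $f$ equals $g$ on $\IP$ and is at least $\underline g+K$ elsewhere. If $g$ is locally \Mn-concave, then $f$ is \Mn-concave.
\end{lemma}
\begin{proof}
Put $\hat g(A)=g(A)$ if $A$ is an ideal, and $\hat g(A)=\underline g+K$ otherwise. Then $\underline g\le\hat g\le\underline g+K$. We claim that
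\begin{equation}\label{eq:dom}
f(X)\ge\hat g(A)+K\bigl(h(X)-h(A)\bigr)\qquad\text{whenever $A\sqsubseteq X$.}
\end{equation}
For $A=\kappa(X)$ this holds with equality. For any other $A$, Lemma~\ref{lem:push}(b) gives $h(\kappa(X))\le h(A)-1$, so $f(X)\ge\underline g+K+K(h(X)-h(A))$. This proves \eqref{eq:dom}. The first assertion follows from Lemma~\ref{lem:push}(c) and from \eqref{eq:dom} with $A=X$.

Now let $g$ be locally \Mn-concave. Let $X=Z+i+j$, and let $Y$ be $Z$ or $Z+k$, where $Z\subseteq N$ is arbitrary and the added elements are distinct and outside $Z$. By Proposition~\ref{prop:local}, it suffices to show $f(X)+f(Y)\le f(X')+f(Y')$ for
\[
(X',Y')=(X-i,\,Y+i)\quad\text{or}\quad(X',Y')=(X-i+k,\,Y+i-k),
\]
the second choice being allowed only if $Y=Z+k$. Put $I=\kappa(X)$ and $J=\kappa(Y)$. Since $h(X')+h(Y')=h(X)+h(Y)$, by \eqref{eq:dom} it is enough to find $A\sqsubseteq X'$ and $B\sqsubseteq Y'$ with
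\begin{equation}\label{eq:want}
h(A)+h(B)=h(I)+h(J)\quad\text{and}\quad\hat g(A)+\hat g(B)\ge g(I)+g(J).
\end{equation}

Consider the paths given by $I\sqsubseteq X$ and $J\sqsubseteq Y$. By Lemma~\ref{lem:push}(a), a path ending on the $v$-side starts at $u_i$ or $u_j$, and a path starting on the $v$-side ends at $u_k$. Hence $|I\setminus J|\le2$ and $|J\setminus I|\le1$, and $J\setminus I$ is empty if $Y=Z$.

If the path from $u_i$ ends at $u_k$, take $(A,B)=(I,J)$ and the second choice of $(X',Y')$. Otherwise this path ends at $v_a$ for some $a\in I\setminus J$, and \eqref{eq:paths} provides the following candidates for $(A,B)$.
\begin{itemize}
\item The pair $(I-a,\,J+a)$, for the first choice of $(X',Y')$.
\item If $J\setminus I=\{b\}$, also the pair $(I-a+b,\,J+a-b)$, for the second choice. It arises by swapping along both $u_i\to v_a$ and $v_b\to u_k$.
\end{itemize}
Each candidate satisfies the equality in \eqref{eq:want}. If a candidate contains a set that is not an ideal, it also satisfies the inequality, because $2\underline g+K\ge2\overline g$. So assume that all sets in the candidates are ideals, and let $H$ be the ideal $I\cap J$.

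If $I\setminus J=\{a\}$, one of the candidates is $(J,I)$, and we are done. Let therefore $I=H+a+a'$. If $J=H$, the candidate is $(H+a',\,H+a)$, and \eqref{eq:L1} for $g$ gives \eqref{eq:want}. If $J=H+b$, the candidates are $(H+a',\,H+a+b)$ and $(H+a'+b,\,H+a)$. Then $H+a$, $H+a'$ and $H+b$ are ideals, and \eqref{eq:L2} for $g$ says that one candidate satisfies \eqref{eq:want}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (iii) implies (ii), and (ii) implies (i) by Proposition~\ref{prop:local}. To obtain (iii) from (i), apply Lemma~\ref{lem:ext} with an integer $K$ that also exceeds $T-\underline g$. The remaining claims are read off from \eqref{eq:f}, since $\kappa(X)$ is found by giving weight $a$ to every edge at $v_a$.
\end{proof}

In particular, {\em every} submodular function on $\IP$ extends as in \eqref{eq:goal} if and only if $\cP$ has width at most two. Indeed, \eqref{eq:L2} is vacuous in that case. Conversely, let $i,j,k$ be pairwise incomparable, and let $Z$ consist of the elements strictly below at least one of them. Writing $[\,\cdot\,]$ for the indicator of a statement, the submodular function $g(I)=-[k\in I]\,|I\cap\{i,j\}|$ violates \eqref{eq:L2}.

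\subsection{General sublattices and integer boxes}
The next corollary achieves what a penalty could not in Proposition~\ref{prop:naive}. For disjoint sets $E_i$ $(i\in N)$, called {\em blocks}, we write $E_I=\bigcup_{i\in I}E_i$.

\begin{corollary}\label{cor:raise}
Let $F\colon2^E\to\R$ be \Mn-concave, let $\mathcal L\subseteq2^E$ be nonempty and closed under union and intersection, and let $T\in\R$. Then some \Mn-concave $f\colon2^E\to\R$ equals $F$ on $\mathcal L$ and exceeds $T$ elsewhere. It can be taken integer-valued if $F$ is.
\end{corollary}
\begin{proof}
By Birkhoff's theorem (see~\cite[Section~3.2]{FujishigeB}), $E$ splits into possibly empty sets $E_0,E_\infty$ and nonempty blocks $E_i$ $(i\in N)$ such that $\mathcal L=\{E_0\cup E_I:I\in\IP\}$ for a poset $\cP$ on $N$. Define a poset $\mathcal Q$ on $E$ by making each block a chain and placing all of $E_i$ below all of $E_j$ when $i\prec j$. There are no other relations. Consider the affine function
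\[
q(X)=|E_0\setminus X|+|E_\infty\cap X|+\sum_{i\in N}\bigl([\min E_i\in X]-[\max E_i\in X]\bigr).
\]
If $X$ is an ideal of $\mathcal Q$, the sum counts the blocks that $X$ meets but does not contain. So $q\ge0$ on $\mathcal I(\mathcal Q)$, and $\mathcal L=\{X\in\mathcal I(\mathcal Q):q(X)=0\}$. Take a positive integer $C>T-\min F$. The function $F+Cq$ is \Mn-concave. Apply Theorem~\ref{thm:main}(iii) to its restriction to $\mathcal I(\mathcal Q)$.
\end{proof}

Let $Q=\{x\in\Z^n:0\le x_i\le k_i\}$ with positive integers $k_i$. A function on $Q$ is \Mn-concave if it satisfies \eqref{eq:exc1} or \eqref{eq:exc2} with vectors $x,y$ in place of $X,Y$, unit vectors in place of elements, and indices such that $x_i>y_i$ and $x_j<y_j$. Denote the smallest face of $Q$ containing $x$ by
\[
Q(x)=\{y\in Q:y_i=x_i\text{ whenever }x_i\in\{0,k_i\}\}.
\]

\begin{corollary}\label{cor:box}
A nonempty set $S\subseteq Q$ is the minimizer set of an \Mn-concave function $Q\to\R$ if and only if $S$ is closed under componentwise maximum $\vee$ and minimum $\wedge$, and $Q(x)\subseteq S$ for all $x\in S$.
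\end{corollary}
\begin{proof}
An \Mn-concave function is submodular~\cite[Theorem~6.19]{MurotaB}, so its minimizer set is closed under $\vee$ and $\wedge$. By the exchange property it is concave along each coordinate line. A concave function on an interval that attains its minimum at an interior point is constant. Changing the interior coordinates of a minimizer $x$ one at a time shows that all of $Q(x)$ consists of minimizers.

For the converse, let $E$ be the union of blocks with $|E_i|=k_i$, and put $\sigma(X)=(|X\cap E_i|)_{i}$. Then
\[
\sigma(X\cup Y)\in Q(\sigma(X)\vee\sigma(Y))\quad\text{and}\quad\sigma(X\cap Y)\in Q(\sigma(X)\wedge\sigma(Y)).
\]
Hence $\mathcal L=\sigma^{-1}(S)$ is closed under union and intersection. Let $f$ be given by Corollary~\ref{cor:raise} with $F=0$ and $T=0$. The function $x\mapsto\max\{f(X):\sigma(X)=x\}$ is zero on $S$ and positive elsewhere on $Q$. It is the aggregation of $f$ over the blocks, and aggregation preserves \Mn-concavity~\cite{MurotaB,Murota20}.
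\end{proof}

\section{\Mn-concave functions with an arbitrary submodular lowest part}
A {\em realization} of $g\colon\IP\to\R$ on a finite set $E$ is a pair $(f,\iota)$, where $f\colon2^E\to\R$ is \Mn-concave, $\iota\colon\IP\to2^E$ is an injection preserving unions and intersections, and $f\circ\iota=g$. Only submodular functions can have one. The {\em increments} of $g$ at $i\in N$ are the numbers $g(I+i)-g(I)$, where $i\notin I$ and both $I$ and $I+i$ are ideals. Let $d_i(g)$ be the largest increment at $i$ minus the smallest. We prove two theorems.

\begin{theorem}\label{thm:universal}
Let $\cP$ be a poset on $n$ elements, let $g\colon\IP\to\R$ be submodular, and let $T\ge\max g$. Then $g$ has a realization $(f,\iota)$ on a set $E$ such that
\[
\{X\subseteq E:f(X)\le T\}=\iota(\IP).
\]
One can take $|E|\le ns2^s$, where $s=|\IP|$. If $g$ is integer-valued, one can instead take $f$ integer-valued and $\iota(I)=E_I$, with $E$ the union of blocks of sizes $|E_i|=\max\{1,d_i(g)\}$.
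\end{theorem}

\begin{theorem}\label{thm:lower}
Let $|N|=n\ge12$. There are a submodular function $g\colon2^N\to\Z$ and an element $a\in N$ such that every realization $(f,\iota)$ of $g$ satisfies
\[
|\iota(\{a\})\setminus\iota(\emptyset)|\ \ge\ d_a(g)\ >\ \frac{2^n}{32n^2}.
\]
Moreover, $d_i(g)\le n\,d_a(g)$ for all $i\in N$.
\end{theorem}

For this $g$, the block of $a$ in Theorem~\ref{thm:universal} has the smallest possible size, and $|E|$ is optimal up to a factor $n^2$. Note that $f$ may take arbitrary real values in Theorem~\ref{thm:lower}. For a matroid rank function the bound would follow from the size of the increments alone. Here their size is no obstacle, since realizations can be rescaled.

We need two known facts. The first is Helgason's construction, written for a distributive lattice. The Appendix contains a proof.

\begin{proposition}[cf.~\cite{Helgason74,McDiarmid75,Lovasz77}]\label{prop:Helgason}
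Let $g\colon\IP\to\Z$ be submodular. Suppose that its increments at each $i$ lie in $[\alpha_i,\alpha_i+k_i]$, for integers $\alpha_i$ and $k_i\ge1$. Let $E$ be the union of blocks with $|E_i|=k_i$, and fix $e_i\in E_i$. Then
\begin{equation}\label{eq:Helgason}
F(X)=\sum_{i:\,e_i\in X}\alpha_i+\min_{I\in\IP}\Bigl\{g(I)-\sum_{i\in I}\alpha_i+|X\setminus E_I|\Bigr\}
\end{equation}
is \Mn-concave on $2^E$, and $F(E_I)=g(I)$ for all $I\in\IP$.
\end{proposition}

\begin{proposition}[Murota~{\cite[Theorem~2.1]{Murota18}}]\label{prop:multi}
Let $f\colon2^E\to\R$ be \Mn-concave. For all $U,V\subseteq E$ and $B\subseteq U\setminus V$, there is $J\subseteq V\setminus U$ with
$f(U)+f(V)\le f((U\setminus B)\cup J)+f((V\setminus J)\cup B)$.
\end{proposition}

\subsection{A realization of every submodular function}
\begin{lemma}\label{lem:real}
Every submodular $g\colon\IP\to\R$ has a realization on at most $ns2^s$ elements.
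\end{lemma}
\begin{proof}
Label $N$ as in Section~2.1, so that the sets $C_l=\{1,\dots,l\}$, $0\le l\le n$, are ideals. Let $\mathcal K\subseteq\R^s$ be the cone of submodular functions on $\IP$ that vanish on every $C_l$. We can write $g=g_0+g'$ with $g_0$ affine and $g'\in\mathcal K$.

If $l$ is the largest label in a nonempty ideal $I$, then $I\cup C_{l-1}=C_l$ and $I\cap C_{l-1}=I-l$. So each $\gamma\in\mathcal K$ has $\gamma(I)\ge\gamma(I-l)$, and $\gamma\ge0$ by induction. Thus $\mathcal K$ is a pointed polyhedral cone. Its defining constraints have integer coefficient vectors of Euclidean norm at most $2$. By Cramer's rule and Hadamard's inequality, each extreme ray is spanned by an integer vector with entries in $[0,2^{s-1}]$. Carath\'eodory's theorem now gives $g'=\sum_{t=1}^s\lambda_tg_t$, where $\lambda_t\ge0$ and each $g_t\in\mathcal K$ has integer values in $[0,2^{s-1}]$. Some terms may be zero.

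Apply Proposition~\ref{prop:Helgason} to each $g_t$ with $\alpha_i=-2^{s-1}$ and $k_i=2^s$. This yields functions $F_t$ on disjoint ground sets $E^t$ with blocks $E^t_i$. Put $E_i=\bigcup_tE_i^t$. The direct sum $X\mapsto\sum_t\lambda_tF_t(X\cap E^t)$ is \Mn-concave and has value $g'(I)$ at $E_I$. Finally add $g_0(\{i:e_i\in X\})$, for fixed elements $e_i\in E_i$. This term is affine in $X$.
\end{proof}

Theorem~\ref{thm:universal} follows by applying Corollary~\ref{cor:raise}, with $\mathcal L=\{E_I:I\in\IP\}$, to the function of Lemma~\ref{lem:real} or, in the integer case, to that of Proposition~\ref{prop:Helgason}.

\subsection{A submodular function with only large realizations}
For a set function $f$ and pairwise disjoint sets $B,C,X$, write
\[
\delta_f(B,C\mid X)=f(X\cup B)+f(X\cup C)-f(X)-f(X\cup B\cup C).
\]
We identify an element with its singleton. A set function $f$ is submodular exactly when $\delta_f(i,j\mid X)\ge0$ for all $X$ and distinct $i,j\notin X$.

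\begin{lemma}\label{lem:triple}
If $f$ is \Mn-concave and $B$, $C$, $X$, $\{e\}$ are pairwise disjoint, then
\[
\delta_f(B,C\mid X)\ge\min\{\delta_f(e,B\mid X),\,\delta_f(e,C\mid X)\}.
\]
\end{lemma}
\begin{proof}
Apply Proposition~\ref{prop:multi} with $U=X\cup B\cup C$ and $V=X+e$. The inequality for $J=\emptyset$ reads $\delta_f(B,C\mid X)\ge\delta_f(e,B\mid X)$. The inequality for $J=\{e\}$ reads $\delta_f(B,C\mid X)\ge\delta_f(e,C\mid X)$.
\end{proof}

The function $g$ will contain a binary counter. Each state of the counter gives one application of Lemma~\ref{lem:triple}, and each application forces one more element into the block of $a$.

Let $r=\lceil\log_2n\rceil$, $m=n-3-2r$ and $d=2^m+1$. For $n\ge12$ we have $m\ge1$, and $2^r<2n$ gives $d>2^n/(32n^2)$. Partition the ground set as
\[
N=\{a,b,c\}\cup Z\cup Y,\qquad Z=\{z_0,\dots,z_{m-1}\},\qquad|Y|=2r.
\]
Since $\binom{2r}{r}\ge2^r\ge m+1$, we can fix distinct $r$-element subsets $Y_0,\dots,Y_m$ of $Y$. Let $w$ be the additive weight on $N-a$ with $w(z_j)=2^j$, $w(b)=w(c)=1$, and $w=0$ on $Y$. Put
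\[
D_j=\{c\}\cup\{z_l:l>j\},\quad\theta_j=2^j\quad(0\le j<m),\qquad D_m=Z,\quad\theta_m=1.
\]
For $S\subseteq N-a$, define
\[
\nu(S)=\max\bigl(\{w(S)\}\cup\{w(S\cap D_j)+\theta_j:Y_j\subseteq S\}\bigr),
\]
and let $\pi(S)$ be the number of two-element subsets of $S$ other than $\{b,c\}$. Finally, set
\begin{equation}\label{eq:hard}
g(S)=-[a\in S]\,\nu(S-a)-d\,\pi(S-a)\qquad(S\subseteq N).
\end{equation}

\begin{lemma}\label{lem:hard}
The function $g$ is submodular, $d_a(g)=d$, and $d_i(g)\le nd$ for all $i$. Moreover, $\delta_g(b,c\mid S)=0$ for all $S\subseteq Z$.
\end{lemma}
\begin{proof}
The function $\nu$ is nondecreasing and $\nu(\emptyset)=0$. Also $\nu(N-a)=w(N-a)=d$, because $w(D_j)+\theta_j\le2^m$ for all $j$. So the increments of $\nu$ lie in $[0,d]$. The increments of $g$ at $a$ are the numbers $-\nu(S)$, whence $d_a(g)=d$. The increments at any other element lie in $[-(n-1)d,0]$.

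We check $\delta_g(i,j\mid S)\ge0$. First, $\delta_g(a,j\mid S)=\nu(S+j)-\nu(S)\ge0$. Next let $i,j\ne a$ and $\{i,j\}\ne\{b,c\}$. The second term of \eqref{eq:hard} contributes $d$. The first contributes zero or a difference of two increments of $\nu$, which is at least $-d$.

For the pair $\{b,c\}$ the second term contributes zero, so $\delta_g(b,c\mid S)=0$ if $a\notin S$. Let $a\in S$, and let $x,y\in\{0,1\}$ indicate whether $b$ and $c$, respectively, are added to $S-a$. The element $b$ lies in no $D_j$, and $c$ lies in every $D_j$ except $D_m$. Hence the value of $\nu$ has the form $\max\{\psi(x)+y,\beta\}$, with $\psi$ nondecreasing and $\beta$ constant. Its increment in $y$ is nondecreasing in $x$, which says that $\delta_g(b,c\mid S)\ge0$.
\end{proof}

\begin{lemma}\label{lem:count}
Every realization $(f,\iota)$ of $g$ has $|\iota(\{a\})\setminus\iota(\emptyset)|\ge d$.
\end{lemma}
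\begin{proof}
The sets $E_i=\iota(\{i\})\setminus\iota(\emptyset)$ are nonempty and disjoint, and $\iota(S)=\iota(\emptyset)\cup E_S$. Write $E_a=\{e_1,\dots,e_k\}$ and $A_l=\{e_1,\dots,e_l\}$. For $S\subseteq N-a$, define
\[
\varphi_S(l)=f(\iota(S)\cup A_l)-f(\iota(S))\qquad(0\le l\le k).
\]
Then $\varphi_S(0)=0$ and $\varphi_S(k)=-\nu(S)$. For $S\subseteq S'$, submodularity of $f$ makes $\varphi_S(l)-\varphi_{S'}(l)$ nondecreasing in $l$. Therefore
\begin{equation}\label{eq:same}
S\subseteq S'\ \text{ and }\ \nu(S)=\nu(S')\quad\Longrightarrow\quad\varphi_S=\varphi_{S'}.
\end{equation}
Suppose that $S,S'\subseteq Z\cup\{b,c\}$ satisfy, for some $j$,
\begin{equation}\label{eq:link}
S\cap D_j=S'\cap D_j\quad\text{and}\quad w(S)=w(S')=w(S\cap D_j)+\theta_j.
\end{equation}
Since $Y_j$ contains no other $Y_{j'}$, the function $\nu$ is constant along the sequence
\[
S\ \subseteq\ S\cup Y_j\ \supseteq\ (S\cap S')\cup Y_j\ \subseteq\ S'\cup Y_j\ \supseteq\ S'.
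\]
By \eqref{eq:same}, condition \eqref{eq:link} implies $\varphi_S=\varphi_{S'}$.

For $0\le t<2^m$, let $S_t$ be the subset of $Z$ of weight $t$. The pair $(S_t+b,\,S_t+c)$ satisfies \eqref{eq:link} with $j=m$. If $t<2^m-1$, let $j$ be the position of the lowest zero in the binary expansion of $t$. Then $S_t\cap D_j=S_{t+1}\cap D_j$ and $t+1=w(S_t\cap D_j)+2^j$. So the pairs $(S_t+b,\,S_{t+1})$ and $(S_t+b+c,\,S_{t+1}+c)$ satisfy \eqref{eq:link} with this $j$. Consequently there are functions $\varphi_0,\dots,\varphi_d$ with
\[
\varphi_{S_t}=\varphi_t,\qquad\varphi_{S_t+b}=\varphi_{S_t+c}=\varphi_{t+1},\qquad\varphi_{S_t+b+c}=\varphi_{t+2}\qquad(0\le t<2^m).
\]
Put $\mu_t=\varphi_t-\varphi_{t+1}$ for $0\le t\le2^m$. Then $\mu_t(0)=0$, and $\mu_t(k)=1$ because $\varphi_t(k)=-t$.

Fix $0\le t<2^m$ and $1\le l\le k$, and let $X=\iota(S_t)\cup A_{l-1}$. By the definitions and Lemma~\ref{lem:hard},
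\begin{align*}
\delta_f(e_l,E_b\mid X)&=\delta_f(e_l,E_c\mid X)=\mu_t(l)-\mu_t(l-1),\\
\delta_f(E_b,E_c\mid X)&=\delta_g(b,c\mid S_t)+(2\varphi_{t+1}-\varphi_t-\varphi_{t+2})(l-1)\\
&=\mu_{t+1}(l-1)-\mu_t(l-1).
\end{align*}
Lemma~\ref{lem:triple} gives $\mu_t(l)\le\mu_{t+1}(l-1)$. If $k\le2^m$, we obtain the contradiction
\[
1=\mu_0(k)\le\mu_1(k-1)\le\dots\le\mu_k(0)=0.
\]
Hence $k\ge2^m+1=d$.
\end{proof}

Lemmas~\ref{lem:hard} and~\ref{lem:count} together prove Theorem~\ref{thm:lower}.

\section{Log-supermodular distributions on a distributive lattice}\label{sec:sampling}
For a function $g$ on a finite domain, let $\mathcal Z_g=\sum_X\exp(-g(X))$, and let $P_g$ be the distribution with probabilities $\exp(-g(X))/\mathcal Z_g$. It is {\em log-supermodular} if $g$ is submodular, and {\em log-\Mn-convex} if $g$ is \Mn-concave. Fujii and Kijima~\cite{FK19} used Theorem~\ref{thm:FK} to approximate the uniform distribution on $\IP$ by a log-\Mn-convex one, and deduced that sampling the latter is \#BIS-hard. The same can be done for every log-supermodular distribution. Allowing a small error avoids the blow-up of Theorem~\ref{thm:lower} when $g$ is polynomially bounded.

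\begin{theorem}\label{thm:sampling}
Suppose we are given a poset $\cP$ on $n$ elements, a value oracle for a submodular $g\colon\IP\to\mathbb Q$, a positive integer $W\ge\max|g|$, and $\varepsilon\in(0,1)$. There are blocks $E_i$ with union $E$ of size $O(n^3W/\varepsilon)$ and an \Mn-concave $f\colon2^E\to\mathbb Q$ with the following properties.
\begin{enumerate}
\item[(a)] $f$ can be evaluated in oracle time polynomial in $n$, $W$ and $1/\varepsilon$.
\item[(b)] $P_f$ is within total variation distance $\varepsilon$ of the image of $P_g$ under $I\mapsto E_I$, and $|\ln(\mathcal Z_f/\mathcal Z_g)|\le\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $L=\lceil4(n^2+1)/\varepsilon\rceil$ and $\tilde g(I)=\lfloor Lg(I)\rfloor-|I|^2$. In the submodular inequality for incomparable $I$ and $J$, rounding loses less than $2$, and the quadratic term gains $2|I\setminus J||J\setminus I|\ge2$. So $\tilde g$ is submodular. Also $|\tilde g/L-g|\le\varepsilon/4$, and $|\tilde g|\le W'$ with $W'=LW+n^2$.

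Apply Proposition~\ref{prop:Helgason} to $\tilde g$ with $\alpha_i=-2W'$ and $k_i=4W'$, obtaining $F$. Let $f$ be given by Corollary~\ref{cor:raise} for $F/L$, the lattice $\mathcal L=\{E_I:I\in\IP\}$ and $T=W+1+|E|+2/\varepsilon$. The constants $C$ and $K$ can be chosen from the bound $|F|\le(4n+1)W'+|E|$. A value of $f$ then takes one matching computation and one evaluation of \eqref{eq:Helgason}. The latter is a submodular minimization over $\IP$, which takes polynomial time~\cite{Schrijver00}. This proves (a).

The sets outside $\mathcal L$ contribute at most $2^{|E|}e^{-T}\le(\varepsilon/2)e^{-W-1}$ to $\mathcal Z_f$. The empty set, which is in $\mathcal L$, contributes at least $e^{-W-1}$. So $P_f(\mathcal L)\ge1-\varepsilon/2$, and
\[
e^{-\varepsilon/4}\mathcal Z_g\le\mathcal Z_f\le(1+\varepsilon/2)\,e^{\varepsilon/4}\mathcal Z_g.
\]
Conditioned on $\mathcal L$, the probability of $E_I$ is at least $e^{-\varepsilon/2}P_g(I)$. These bounds give (b).
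\end{proof}

Thus a polynomial time approximate sampler for log-\Mn-convex distributions would sample every log-supermodular distribution on $\IP$ in time polynomial in $n$, $W$ and $1/\varepsilon$. The same holds for approximating partition functions.

\section{Concluding Remarks}
The representation theorem of Fujii and Kijima is the constant case of an extension theorem. On the ground set of the poset, the only obstructions to an \Mn-concave extension lie in the squares and cubes of the lattice. On a larger ground set, the only obstruction is a failure of submodularity.

One quantitative question remains open. Let $e(n)$ be the least number of elements that suffices to realize every real submodular function on $2^N$ with $|N|=n$. Theorems~\ref{thm:universal} and~\ref{thm:lower} give
\[
2^{n-O(\log n)}\le e(n)\le2^{O(2^n)}.
\]
We do not know whether $e(n)$ is singly exponential.

\appendix
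\section{Proof of Proposition~\ref{prop:Helgason}}
\begin{proof}
Put $\rho(I)=g(I)-g(\emptyset)-\sum_{i\in I}\alpha_i$. This function is submodular, $\rho(\emptyset)=0$, and its increments at $i$ lie in $[0,k_i]$. Nested ideals are joined by a chain of ideals growing one element at a time. Hence $0\le\rho(J)-\rho(I)\le|E_J\setminus E_I|$ for ideals $I\subseteq J$. Let
\[
R(X)=\min_{I\in\IP}\{\rho(I)+|X\setminus E_I|\}.
\]
Then $R(\emptyset)=0$, and every increment of $R$ is $0$ or $1$. Comparing the contribution of each element shows that
\[
|X\setminus E_I|+|Y\setminus E_J|\ge|(X\cup Y)\setminus E_{I\cup J}|+|(X\cap Y)\setminus E_{I\cap J}|.
\]
Take $I$ and $J$ attaining $R(X)$ and $R(Y)$, and add the submodular inequality for $\rho$. This shows that $R$ is submodular. So $R$ is a matroid rank function, and hence \Mn-concave. So is $F$, which differs from $R$ by an affine function.

For ideals $I$ and $J$ we have $\rho(I)+|E_J\setminus E_I|\ge\rho(I\cup J)\ge\rho(J)$, with equality when $I=J$. Therefore $R(E_J)=\rho(J)$, that is, $F(E_J)=g(J)$.
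\end{proof}

\end{document}
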